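\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]

\title{On the Error Rate of Conditional Modes\\ Estimated by Quantile Regressions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error rate of Ohta and Hara's conditional mode estimator.
We first bound the error of quantile regression, at all central levels at once, by a weighted Kolmogorov--Smirnov statistic.
We then pass to the mode by comparing two values of the estimated density.
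The uniform $\sqrt{n}$-consistency of quantile regression, which the original proof quotes, is proved here from the triangle inequality, Doob's inequality and the law of large numbers.
The original statement contains an exponent that its assumptions do not control, and it is false for some values of that exponent.
We prove it for every value for which it is true, and give counterexamples for all the others.
\end{abstract}

\section{Introduction}

Modal regression seeks the most likely value $m(x)$ of a response given the input $x$.
The slope of a quantile function is the reciprocal of the density, so the mode sits where the conditional quantile function is flattest.
Ohta and Hara~\cite{OH} turned this fact into an estimator $\hat m(x)$, built from difference quotients of linear quantile regressions with a bandwidth $h$.
Their main theorem~\cite[Theorem~4.4]{OH} asserts that, if $h\to0$ and $nh^{6-2k}\to\infty$ for sufficiently small $k>0$, then
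\begin{align}
\hat m(x)-m(x)=O_p\left(h^{(2-k)\gamma_2}+\frac{1}{\sqrt n}\right).
\label{eq:claim}
\end{align}
Here the density falls away from its peak at least like a power $\gamma_1$, and $\gamma_1\gamma_2\ge1$.

Later studies have concentrated on limit distributions under stronger assumptions.
Ota, Kato and Hara~\cite{OKH}, in a paper that supersedes~\cite{OH}, found a Chernoff limit for the same estimator.
Zhang, Kato and Ruppert~\cite{ZKR} smoothed the estimator and obtained a Gaussian limit.

A reader who wants to verify Eq.~(\ref{eq:claim}) meets two obstacles.
The first is the length of the argument.
All of these studies rest on asymptotic theory for the whole quantile regression process.
In~\cite{OH}, the uniform $\sqrt n$-consistency of this process is quoted from Koenker and Portnoy~\cite{KP}, and four theorems are then proved in succession.
The second is the exponent.
The argument in~\cite{OH} produces a bound of order $h^{(2-k)/\gamma_1}$ and then replaces $1/\gamma_1$ by $\gamma_2$.
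That step needs $\gamma_1\gamma_2\le1$, the reverse of what is assumed.

This note makes one contribution for each obstacle.
First, we prove Eq.~(\ref{eq:claim}) with $\gamma_2=1/\gamma_1$, \emph{including} the quoted $\sqrt n$-consistency, by a few elementary inequalities (Theorems~\ref{th:beta} and~\ref{th:mode}).
There is no chaining, covering, asymptotic expansion or preliminary consistency proof.
The result holds for all bandwidths with $h\to0$ and $nh^2\to\infty$, and it allows $k=0$.

Second, we show that this is the full strength of the theorem (Theorem~\ref{th:rest}).
When $\gamma_1\gamma_2>1$, Eq.~(\ref{eq:claim}) is false in general, except in the degenerate case $\gamma_1<2$, where we prove it as well.

Section~\ref{sec:prelim} recalls the estimator, and Section~\ref{sec:method} explains the idea of the proof and its sources.
Section~\ref{sec:theory} states the theorems, which Section~\ref{sec:compare} compares with earlier work.
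Two extensions appear in Section~\ref{sec:ext}, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation}
The data $\{x_i,y_i\}_{i=1}^n$ are independent copies of $(X,Y)\in\R^p\times\R$, with $p$ fixed.
The conditional density, distribution function and quantile function of $Y$ given $X=z$ are $f(\cdot|z)$, $F(\cdot|z)$ and $Q_{Y|X}(\cdot|z)$.
We fix a test point $x$ and a set $\mathcal X\ni x$ with $P(X\in\mathcal X)=1$, and we abbreviate $Q(\tau):=Q_{Y|X}(\tau|x)$.
The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $a\wedge b:=\min(a,b)$.

\section{Preliminaries}
\label{sec:prelim}

This section defines the estimator and records the one inequality that we quote.

\subsection{Quantile Regression and the Mode Estimator}

Suppose that, for $z\in\mathcal X$, the density $f(\cdot|z)$ is positive and continuous and $Q_{Y|X}(\tau|z)=z^\top\beta(\tau)$.
Then $z^\top\beta(\tau)$ is strictly increasing in $\tau$, and in particular $z\ne0$.
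The estimator of Koenker and Bassett~\cite{KB} is any
\begin{align}
\hat\beta(\tau)\in\argmin_{b\in\R^p}\sum_{i=1}^n\rho_\tau(y_i-x_i^\top b),
\qquad 2\rho_\tau(u):=|u|+(2\tau-1)u .
\label{eq:qr}
\end{align}
Put $\hat Q(\tau):=x^\top\hat\beta(\tau)$.
The slope $Q'(\tau)=1/f(Q(\tau)|x)$ is estimated by
\begin{align*}
\hat s(\tau):=\frac{\hat Q(\tau+h)-\hat Q(\tau-h)}{2h},
\end{align*}
so that $1/\hat s$ estimates the density.
For a compact set $\mathcal T\subset(0,1)$, the estimator of Ohta and Hara is
\begin{align*}
\hat m(x):=\hat Q(\hat\tau_m),\qquad \hat\tau_m\in\argmax_{\tau\in\mathcal T}\,1/\hat s(\tau).
\end{align*}
Our bounds hold for every choice of minimizers and maximizer.

\subsection{A Maximal Inequality}

\begin{lemma}[Doob; see {\cite[Chapter~II, Theorem~1.7]{RY}}]
\label{lem:doob}
A right-continuous, square-integrable martingale $(M(t))_{0\le t\le b}$ in a Euclidean space satisfies
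$\E\sup_{t\le b}\|M(t)\|^2\le4\,\E\|M(b)\|^2$.
\end{lemma}

\section{Proposed Method of Proof}
\label{sec:method}

Let $U_i:=F(y_i|x_i)$.
This variable is uniform on $(0,1)$ and independent of $x_i$, and $y_i=x_i^\top\beta(U_i)$.
The residual $y_i-x_i^\top\beta(\tau)$ therefore has the sign of $U_i-\tau$, and it is small when $U_i$ is close to $\tau$.
We exploit these two facts through three forms of the triangle inequality:
\begin{align}
|e-t|-|e|\ \ge\
\begin{cases}
t & \text{if } e\le0,\\
-t & \text{if } e\ge0,\\
|t|-2|e| & \text{for every } e.
\end{cases}
\label{eq:triangle}
\end{align}
We apply the third form when $U_i$ lies in a narrow window around $\tau$, and the first two on either side of the window.
The resulting lower bound on the loss involves only sums over intervals of $U_i$.
All of them are controlled by one process with a scalar index:
\begin{align*}
S_n(t):=\frac1n\sum_{i=1}^n Z_i\,\bigl(\one\{U_i\le t\}-t\bigr),
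\qquad
Z_i:=\left(\|x_i\|,\ x_i,\ \frac{x_ix_i^\top}{\|x_i\|}\right)\in\R^{1+p+p^2}.
\end{align*}
For a given $\varepsilon\in(0,1/4)$, and with $\lambda_{\min}$ the smallest eigenvalue, we write
\begin{align*}
D_n:=\sup_{0\le t\le1-\varepsilon}\|S_n(t)\|,\quad
\mu_n:=\frac1n\sum_{i=1}^n\|x_i\|,\quad
\lambda_n:=\lambda_{\min}\left(\frac1n\sum_{i=1}^n\frac{x_ix_i^\top}{\|x_i\|}\right).
\end{align*}

Several ingredients are borrowed.
The representation $y_i=x_i^\top\beta(U_i)$ is standard~\cite{Koenker}.
The middle block of $S_n$ is the pivotal score used by Parzen, Wei and Ying~\cite{PWY} and by Belloni and Chernozhukov~\cite{BC}.
It is classical that dividing a uniform empirical process by $1-t$ gives a martingale~\cite{SW}.
Treating small and large residuals separately is familiar from $\ell_1$ decoding and robust regression~\cite{CT,GL}.
The closest instance we know is due to d'Orsi, Novikov and Steurer~\cite{DNS}, who obtain the growth of the Huber loss from the observations whose noise lies in a window around zero.
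What we add is the window in the variables $U_i$, with a width proportional to $D_n$.
This choice gives a deterministic bound that covers all levels and all directions together.

\section{Theoretical Analyses}
\label{sec:theory}

Each theorem below is followed by an overview of its proof, and the complete proofs are in the Appendix.
We write $\tau_m:=F(m(x)|x)$ and $f_m:=f(m(x)|x)$, so that $m(x)=Q(\tau_m)$.

\begin{assumption}
Conditions A0--A5 are those of~\cite{OH}, and R concerns the design.
\begin{enumerate}[leftmargin=24pt]
\item[\rm A0.] $Q_{Y|X}(\tau|z)=z^\top\beta(\tau)$ for all $\tau\in(0,1)$ and $z\in\mathcal X$.
\item[\rm A1.] $f(\cdot|z)$ is positive and bounded for each $z\in\mathcal X$, and $|Q'''|\le c$ on a neighborhood of $\mathcal T$.
\item[\rm A2.] $m(x)$ is the only maximizer of $f(\cdot|x)$, and $\tau_m\in\mathcal T$.
\item[\rm A3.] $f(\cdot|z)$ is Lipschitz for each $z\in\mathcal X$.
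\item[\rm A4.] $\sup_{|y-m(x)|\ge r}f(y|x)<f_m$ for each $r>0$.
\item[\rm A5.] There are $K,\delta',\gamma_1,\gamma_2>0$ with $\gamma_1\gamma_2\ge1$ and the following property.
For each $\varepsilon'\in(0,1)$ there is $K_{\varepsilon'}>0$ such that, for large $n$ and with probability at least $1-\varepsilon'$,
\[ f(Q(\tau)|x)\le f_m-K(|\tau-\tau_m|\wedge\delta')^{\gamma_1} \]
whenever $\tau\in\mathcal T$ and $|\tau-\tau_m|\ge\{K_{\varepsilon'}(h^2+(nh^2)^{-1/2})\}^{\gamma_2}$.
\item[\rm R.] $\E\|X\|^2<\infty$, and $\E[XX^\top]$ is nonsingular.
\end{enumerate}
\end{assumption}

Ohta and Hara state their conditions at every point of $\R^p$, whereas we need them only on $\mathcal X$ or at $x$.
We never use A4, and from A3 we use only continuity.
Condition R is not an extra hypothesis.
Through its Lemma~2.1, the paper~\cite{OH} assumes the regularity conditions of Koenker and Portnoy~\cite{KP}.
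These include the convergence of $n^{-1}\sum_i x_ix_i^\top$ to a positive definite matrix, which for a random sample is R.
We drop the rest of those conditions.

Assumption A5 is simpler than it looks.
Nothing in it is random, and its threshold tends to zero when $h\to0$ and $nh^2\to\infty$.
Its inequality therefore holds on all of $\mathcal T$.
Since $|\tau-\tau_m|\le1$, setting $\kappa:=K(1\wedge\delta')^{\gamma_1}$ gives
\begin{align}
f_m-f(Q(\tau)|x)\ge\kappa|\tau-\tau_m|^{\gamma_1}\qquad(\tau\in\mathcal T).
\label{eq:growth}
\end{align}
Conversely, Eq.~(\ref{eq:growth}) implies A5 for \emph{every} $\gamma_2\ge1/\gamma_1$.
Thus $\gamma_2$ carries no information about the distribution.

\subsection{Convergence of the Coefficient Estimator $\hat\beta(\tau)$}

We begin with the fact that~\cite{OH} takes from the literature.

\begin{theorem}[Uniform Convergence of $\hat\beta$]
\label{th:beta}
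Assume A0 and R, and let $f(\cdot|z)$ be positive and continuous for each $z\in\mathcal X$.
Fix $\varepsilon\in(0,1/4)$.
Then $\beta$ has a finite Lipschitz constant $L$ on $[\varepsilon,1-\varepsilon]$, and on the event $\{3D_n\le\varepsilon\lambda_n\}$,
\begin{align}
\sup_{2\varepsilon\le\tau\le1-2\varepsilon}\|\hat\beta(\tau)-\beta(\tau)\|\le\frac{24L\mu_n}{\lambda_n^2}\,D_n .
\label{eq:beta}
\end{align}
This event has probability tending to one, and the right-hand side is $O_p(n^{-1/2})$.
\end{theorem}

\paragraph{Proof Overview}
Move the coefficient from $\beta(\tau)$ by a vector $v$, and apply Eq.~(\ref{eq:triangle}) with a window of half-width $\delta=3D_n/\lambda_n$.
Twice the average loss increases by at least $2D_n\|v\|-O(\delta^2)$.
A minimizer cannot increase the loss, so $\|v\|=O(D_n)$.
Lemma~\ref{lem:doob} bounds $D_n$.

\subsection{Convergence of the Mode Estimator $\hat m(x)$}

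The main theorem follows directly.

\begin{theorem}[Error Rate of $\hat m(x)$]
\label{th:mode}
Assume A0--A3, A5 and R, and let $h\to0$ and $nh^2\to\infty$.
Then
\begin{align}
\hat m(x)-m(x)=O_p\left(\left(h^2+\frac1{\sqrt{nh^2}}\right)^{1/\gamma_1}+\frac1{\sqrt n}\right).
\label{eq:rate}
\end{align}
In particular, if $h\to0$ and $nh^{6-2k}\to\infty$ for some $k\in[0,2)$, then Eq.~(\ref{eq:claim}) holds with $\gamma_2=1/\gamma_1$.
\end{theorem}

\paragraph{Proof Overview}
By Theorem~\ref{th:beta} and Taylor's theorem, $\hat s$ is uniformly close to $Q'$.
The usual comparison for extremum estimators then shows that $Q'(\hat\tau_m)$ is close to $Q'(\tau_m)$.
Eq.~(\ref{eq:growth}) converts this into a bound on $|\hat\tau_m-\tau_m|$.

\medskip
The last theorem settles the other exponents that A5 admits.
It plays no part in the proof of Theorem~\ref{th:mode}.

\begin{theorem}[The Remaining Exponents]
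\label{th:rest}
Let $\gamma_1,\gamma_2>0$ satisfy $\gamma_1\gamma_2>1$.
\begin{enumerate}[leftmargin=24pt]
\item[\rm (i)] If $\gamma_1<2$, the assumptions of Theorem~\ref{th:mode} force $\tau_m$ to be an isolated point of $\mathcal T$.
Moreover $\hat m(x)-m(x)=O_p(n^{-1/2})$, so Eq.~(\ref{eq:claim}) holds.
\item[\rm (ii)] If $\gamma_1\ge2$, there is a distribution satisfying A0--A5 and R, with $\mathcal T=[1/4,3/4]$ and $h=n^{-1/10}$, for which Eq.~(\ref{eq:claim}) fails for all sufficiently small $k>0$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Overview}
Under A1 the peak cannot be sharper than a parabola, which gives (i).
In (ii) the noise is negligible, so $\hat\tau_m$ nearly minimizes a moving average of $Q'$.
We choose $Q'$ so that averaging displaces its minimum by almost $h^{2/\gamma_1}$.

\section{Comparisons to Existing Proofs}
\label{sec:compare}

We compare our argument with the original one, with other proofs of the fact that it quotes, and with the following later theorem.

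\begin{result}[Ota, Kato and Hara~{\cite[Theorem~1]{OKH}}]
\label{res:okh}
Assume A0, A2, R and $\E\|X\|^4<\infty$, with $\tau_m$ in the interior of $\mathcal T=[\varepsilon,1-\varepsilon]$.
Let $f(y|z)$ be three times continuously differentiable in $y$, with $f$ and these derivatives uniformly bounded.
Let $f$ be uniformly bounded away from zero between the quantiles of levels $\varepsilon/2$ and $1-\varepsilon/2$, and let $f''(m(x)|x)<0$.
If $nh^8\to0$ and $nh^5\to\infty$, then $(nh^2)^{1/3}(\hat m(x)-m(x))$ converges in law to a positive multiple of a Chernoff variable.
\end{result}

First, the proof in~\cite{OH} starts from the theorem of Koenker and Portnoy.
It derives a uniform rate for the estimated density, the consistency of $\hat\tau_m$ through a general theorem on extremum estimators, and the consistency of $\hat m(x)$.
It ends with a localization argument based on the polynomial majorant of Blevins~\cite{Blevins}.
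The two inequalities (\ref{eq:compare}) and (\ref{eq:final}) in the Appendix replace these four steps.
They are routine, and the substance of the theorem lies in the quoted starting point.

Second, the proofs of that starting point known to us go through a local approximation that must be made uniform in $\tau$.
Koenker and Portnoy~\cite{KP} establish a uniform Bahadur representation.
Angrist, Chernozhukov and Fern\'andez-Val~\cite{ACF} prove uniform consistency and then use a Donsker class indexed by the level and the coefficient.
Kato~\cite{Kato} combines a quadratic approximation of the loss with a convexity theorem for argmin processes.
These methods also yield a limit law, which an error rate does not need.
Theorem~\ref{th:beta} makes no approximation, and its only stochastic process is indexed by a scalar.

Third, Result~\ref{res:okh} is sharper than Theorem~\ref{th:mode} where it applies, and we do not reprove it.
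Its proof uses cube root asymptotics, and it excludes flatter peaks, rougher densities and designs with only two moments.
At $h=n^{-1/6}$ it gives the exact order $n^{-2/9}$.
Hence it already rules out the rate close to $n^{-1/3}$ announced in~\cite{OH}, which corresponds to $\gamma_2=1$.
Theorem~\ref{th:rest} locates the exact point at which Eq.~(\ref{eq:claim}) stops being true.

\section{Some Extensions of the Proof}
\label{sec:ext}

The same argument covers a grid search and a nonrandom design.

\subsection{A Finite Set of Candidate Levels}

Suppose that $1/\hat s$ is maximized only over a finite set $T\subset\mathcal T$ containing a point $\tau'$ with $|\tau'-\tau_m|\le h$.
Since $Q'$ is smallest at $\tau_m$, we have $Q''(\tau_m)=0$, and so $Q'(\tau')-Q'(\tau_m)\le ch^2/2$ for small $h$.
In the proof of Theorem~\ref{th:mode}, we compare $\hat\tau_m$ with $\tau'$ instead of $\tau_m$.
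This replaces $2\eta$ by $2\eta+ch^2/2\le5\eta$ in Eq.~(\ref{eq:compare}).
Thus $O(1/h)$ quantile regressions suffice for the rate (\ref{eq:rate}).

\subsection{Fixed Designs}

Let the $x_i\in\mathcal X$ be nonrandom and the $y_i$ independent.
The proofs of Theorems~\ref{th:beta} and~\ref{th:mode} remain valid if R is replaced by $n^{-1}\sum_i\|x_i\|^2=O(1)$ and $\liminf_n\lambda_n>0$.
Both conditions hold if $n^{-1}\sum_ix_ix_i^\top$ has a positive definite limit and $n^{-1}\sum_i\|x_i\|^3=O(1)$, because for every $u$ the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_i(u^\top x_i)^2\Bigr)^2\le\|u\|^2\,\sum_i\frac{(u^\top x_i)^2}{\|x_i\|}\ \sum_i\|x_i\|^3 .
\]

\section{Conclusion}
\label{sec:conclusion}

The triangle inequality, applied on a window of conditional ranks, bounds the quantile regression process by a weighted Kolmogorov--Smirnov statistic.
The error rate of the Ohta--Hara estimator follows from this bound in a few lines.
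When $\mathcal T$ is an interval of positive length, the correct exponent in their theorem is $\gamma_2=1/\gamma_1$, and their assumptions support no larger one.

\newpage
\appendix
\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{th:beta}}

\begin{proof}
For $z\in\mathcal X$, the function $z^\top\beta(\cdot)$ is the inverse of $F(\cdot|z)$, which has a positive continuous derivative.
It is therefore $C^1$ on $(0,1)$.
By R, the set $\mathcal X$ spans $\R^p$.
Hence $\beta$ is $C^1$ and $L<\infty$.

\paragraph{The deterministic bound.}
The first coordinate of $S_n(t)$ equals $-t\mu_n$ for small $t>0$, so $D_n>0$.
On the given event we may thus set $\delta:=3D_n/\lambda_n\in(0,\varepsilon]$.
Fix $\tau\in[2\varepsilon,1-2\varepsilon]$ and put
\[
v:=\hat\beta(\tau)-\beta(\tau),\qquad e_i:=y_i-x_i^\top\beta(\tau),\qquad W:=\{i:\tau-\delta<U_i\le\tau+\delta\}.
\]
We may assume $v\neq0$.
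Since $e_i=x_i^\top(\beta(U_i)-\beta(\tau))$, the residual $e_i$ has the sign of $U_i-\tau$, and $|e_i|\le L\delta\|x_i\|$ for $i\in W$.

The optimality of $\hat\beta(\tau)$ in Eq.~(\ref{eq:qr}), followed by Eq.~(\ref{eq:triangle}), gives
\begin{align*}
0&\ge\sum_{i=1}^n\Bigl\{|e_i-x_i^\top v|-|e_i|+(1-2\tau)\,x_i^\top v\Bigr\}\\
&\ge\sum_{i=1}^n\Bigl(\one\{U_i\le\tau-\delta\}-\one\{U_i>\tau+\delta\}+1-2\tau\Bigr)x_i^\top v
+\sum_{i\in W}\bigl(|x_i^\top v|-2|e_i|\bigr).
\end{align*}
The coefficient of $x_i^\top v$ is the sum of $\one\{U_i\le t\}-t$ over the two values $t=\tau\pm\delta$.
By the middle block of $S_n(\tau-\delta)+S_n(\tau+\delta)$, the first sum in the last line is at least $-2nD_n\|v\|$.
In the second sum we use $|x_i^\top v|\ge(x_i^\top v)^2/(\|x_i\|\|v\|)$.
This yields
\begin{align}
\frac1{\|v\|}\,v^\top\Biggl(\frac1n\sum_{i\in W}\frac{x_ix_i^\top}{\|x_i\|}\Biggr)v
\ \le\ 2D_n\|v\|+2L\delta\cdot\frac1n\sum_{i\in W}\|x_i\| .
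\label{eq:window}
\end{align}
Both sums over $W$ are blocks of
\[
\frac1n\sum_{i\in W}Z_i=2\delta\cdot\frac1n\sum_{i=1}^nZ_i+\bigl\{S_n(\tau+\delta)-S_n(\tau-\delta)\bigr\},
\]
and the term in braces has norm at most $2D_n$.
Hence Eq.~(\ref{eq:window}) implies
\[
(2\delta\lambda_n-2D_n)\|v\|\le2D_n\|v\|+2L\delta\,(2\delta\mu_n+2D_n).
\]
Substitute $\delta\lambda_n=3D_n$ and divide by $2D_n$ to get $\|v\|\le2L\delta\,(3\mu_n/\lambda_n+1)$.
We have $\lambda_n\le\mu_n$, because $\mu_n$ is the trace of the matrix that defines $\lambda_n$.
Thus $\|v\|\le8L\delta\mu_n/\lambda_n$, which is Eq.~(\ref{eq:beta}).

\paragraph{The size of the bound.}
For $t'\le t<1$ we have $P(U_i>t\mid U_i>t')=(1-t)/(1-t')$.
It follows that
\[
M(t):=\frac{S_n(t)}{1-t}=\frac1n\sum_{i=1}^nZ_i\left(1-\frac{\one\{U_i>t\}}{1-t}\right)
\]
is a right-continuous martingale for the filtration generated by all the $x_i$ and all the indicators $\one\{U_i\le t'\}$ with $t'\le t$.
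Its summands are independent and centered, and $\|Z_i\|^2=3\|x_i\|^2$.
Since $\|S_n(t)\|\le\|M(t)\|$, Lemma~\ref{lem:doob} gives
\[
\E D_n^2\le4\,\E\|M(1-\varepsilon)\|^2=\frac{12\,\E\|X\|^2}{n}\cdot\frac{1-\varepsilon}{\varepsilon}.
\]
By the law of large numbers, $\mu_n\to\E\|X\|$ and $\lambda_n\to\lambda_{\min}(\E[XX^\top/\|X\|])$ almost surely.
The last limit is positive, because R gives $P(u^\top X\ne0)>0$ for every $u\neq0$.
Both remaining assertions follow.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:mode}}

\begin{proof}
Choose $\varepsilon$ so that $\mathcal T\subset[3\varepsilon,1-3\varepsilon]$ and $|Q'''|\le c$ within distance $\varepsilon$ of $\mathcal T$.
By Theorem~\ref{th:beta},
\[
\Delta:=\sup_{2\varepsilon\le\tau\le1-2\varepsilon}|\hat Q(\tau)-Q(\tau)|=O_p(n^{-1/2}).
\]
For $h\le\varepsilon$, Taylor's theorem gives $|\hat s-Q'|\le\eta:=ch^2/6+\Delta/h$ on $\mathcal T$.
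We have $Q'\ge1/f_m$ and $\eta=o_p(1)$.
So, with probability tending to one, $\hat s>0$ on $\mathcal T$, and then $\hat s(\hat\tau_m)\le\hat s(\tau_m)$.
On this event $Q'(\hat\tau_m)-Q'(\tau_m)\le2\eta$, and Eq.~(\ref{eq:growth}) gives
\begin{align}
\kappa|\hat\tau_m-\tau_m|^{\gamma_1}
\le\frac1{Q'(\tau_m)}-\frac1{Q'(\hat\tau_m)}
\le f_m^2\cdot2\eta .
\label{eq:compare}
\end{align}
Consequently,
\begin{align}
|\hat m(x)-m(x)|\le\Delta+|Q(\hat\tau_m)-Q(\tau_m)|
\le\Delta+L\|x\|\left(\frac{2f_m^2\eta}{\kappa}\right)^{1/\gamma_1},
\label{eq:final}
\end{align}
which proves Eq.~(\ref{eq:rate}).
Finally, $nh^{6-2k}\to\infty$ means that $(nh^2)^{-1/2}=o(h^{2-k})$.
For $k\in[0,2)$ this gives $nh^2\to\infty$ and $h^2+(nh^2)^{-1/2}=O(h^{2-k})$, which proves the last assertion.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:rest}}

\begin{proof}
(i) The function $f(Q(\tau)|x)=1/Q'(\tau)$ is twice differentiable near its maximizer $\tau_m\in(0,1)$.
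Hence $f_m-f(Q(\tau)|x)=O(|\tau-\tau_m|^2)$.
For $\gamma_1<2$, this is compatible with Eq.~(\ref{eq:growth}) only if $\tau_m$ is isolated in $\mathcal T$.
By Eq.~(\ref{eq:compare}), $\hat\tau_m=\tau_m$ with probability tending to one, and then $|\hat m(x)-m(x)|\le\Delta$.

\medskip
(ii) The bandwidth $h=n^{-1/10}$ satisfies $nh^{6-2k}\to\infty$ for every $k\ge0$, and $n^{-1/2}=h^5$.
Fix $\theta\in(2/\gamma_1,2\gamma_2)$.
Since $(2-k)\gamma_2>\theta$ for small $k$, it suffices to find a distribution for which the error is not $O_p(h^\theta+h^5)$.

\paragraph{The model.}
Below we choose a $C^2$ function $g$ with $|t|^{\gamma_1}\le g(t)\le2t^2$ for $|t|\le1/2$.
Using a smooth cutoff, take a $C^2$ function $s$ on $(0,1)$ such that $s(1/2+t)=1+g(t)$ for $|t|\le1/3$, $s>1$ elsewhere, and $s(\tau)=1/(\tau(1-\tau))$ near $0$ and $1$.
Let $p=1$, $X=x=1$, and $Q(\tau)=\beta(\tau)=\int_{1/2}^\tau s$.

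Then $Q$ maps $(0,1)$ onto $\R$, and $Q'''=s''$ is continuous.
The density $f(Q(\tau)|x)=1/s(\tau)$ is positive and has the bounded derivative $f'(Q(\tau)|x)=-s'(\tau)/s(\tau)^3$.
It vanishes at infinity and attains its maximum $1$ only at $m(x)=0$, where $\tau_m=1/2$.
Thus A0--A4 and R hold.
Since $1-1/(1+g)\ge g/2$, Eq.~(\ref{eq:growth}) holds with $\kappa=1/2$, and so does A5.

\paragraph{Reduction to a moving average.}
Put $G(t):=(2h)^{-1}\int_{t-h}^{t+h}g$ and $\hat t:=\hat\tau_m-1/2$.
For large $n$ and $|t|\le1/4$, we have $|\hat s(1/2+t)-1-G(t)|\le\Delta/h=O_p(h^4)$.
So, with probability tending to one, $\hat s>0$ on $\mathcal T$ and
$G(\hat t)\le\min_{|t|\le1/4}G(t)+2\Delta/h$.
Suppose that, along a subsequence of $n$, there are numbers $r=r_n$ with
\begin{align}
\frac{r}{h^\theta+h^5}\to\infty,
\qquad
\frac1{h^4}\Bigl(\min_{|t|\le r}G(t)-\min_{|t|\le1/4}G(t)\Bigr)\to\infty .
\label{eq:gap}
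\end{align}
Then $P(|\hat t|>r)\to1$ along this subsequence.
Since $Q'\ge1$, we have $|\hat m(x)-m(x)|\ge|\hat t|-\Delta$, and the error is not $O_p(h^\theta+h^5)$.
It remains to choose $g$ so that Eq.~(\ref{eq:gap}) holds.

\paragraph{The case $\gamma_1=2$.}
Here $\theta>1$.
Choose $a\in(2,3)$ with $a-1<\theta$, and let $g(t):=t^2+\max(t,0)^a$.
Then $0\le g''\le8$ on $[-1/2,1/2]$, so $0\le G''\le8$ on $[-1/4,1/4]$ for large $n$.
Also
\[
d:=G'(0)=\frac{g(h)-g(-h)}{2h}=\frac{h^{a-1}}2 .
\]
Taylor's theorem gives $G(-d/8)\le G(0)-d^2/16$.
Convexity gives $G(t)\ge G(0)-d^2/32$ for $|t|\le d/32$.
Since $2a-2<4$, Eq.~(\ref{eq:gap}) holds with $r=d/32$.

\paragraph{The case $\gamma_1>2$.}
Choose $b\in(2/\gamma_1,\theta\wedge1)$ and then $a\in(2,3\wedge b\gamma_1)$.
Put $h_j:=n_j^{-1/10}$ and $w_j:=h_j^b$, where the integers $n_j$ increase so fast that $4w_{j+1}\le h_j/2$.
Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ on $[2,3]$, and equal to $0$ outside $(1,4)$.
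Define
\[
g(t):=|t|^{\gamma_1}+|t|^a\chi(t),\qquad \chi(t):=1-\sum_j\phi(t/w_j).
\]
The summands have disjoint supports, so $0\le\chi\le1$, and $t\chi'(t)$ and $t^2\chi''(t)$ are bounded for $t\ne0$.
Since $a>2$ and $\gamma_1>2$, the function $g$ is $C^2$.

Let $n=n_j$ be large, and write $h=h_j$ and $w=w_j$, so that $h\le w/2$ and $3w\le1/4$.
Since $\chi=0$ on $[2w,3w]$,
\[
G(5w/2)\le(3w)^{\gamma_1}=o(h^a).
\]
If $|t|\le w/2$, at least half of the interval $[t-h,t+h]$ lies in $\{u:h/2\le|u|\le w\}$, where $\chi=1$.
Hence $G(t)\ge(h/2)^a/2$.
Since $a<4$ and $b<\theta\wedge1$, Eq.~(\ref{eq:gap}) holds with $r=w/2$.
\end{proof}

\end{document}
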